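# Critical Mass Costs a Logarithm: Sharp Thresholds for Investment and Coordination in Electric Vehicle Charging with Scalable Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Investment in electric vehicle (EV) charging is studied in the two-sided market model of Yu, Li and Tong, extended to consumers with arbitrary location preferences and to sites that can hold any number of stations. When the weight $\beta$ of charging in the vehicle choice exceeds one, logit adoption is S-shaped and stations become complements. It is shown that, for networks of $k$ stations, the worst-case cost of this complementarity is a factor $(\kappa+o(1))\ln k$, where
$$\kappa=(\beta-1)^{1-1/\beta}\,\frac{\sin(\pi/\beta)}{\pi}.$$

A greedy algorithm approximates the largest EV adoption under a budget within this factor. If station attractions are polynomially bounded, it does the same for operational profit with optimized prices. The constant is optimal for both objectives unless NP has randomized quasi-polynomial algorithms.

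The same factor governs the chicken-and-egg problem. Under the same bound on attractions, if no single-site entrant can profit, then no coordinated network earns more than this multiple of its cost, and this is tight. A sharp welfare bound for free entry is also given, as is a guarantee with an enlarged budget for arbitrary monotone adoption curves.

## 1. Introduction

A charging station is worth little until there are EVs to use it, and many drivers will not buy an EV until there are enough stations. A network can therefore be profitable as a whole when none of its parts would be profitable alone. Independent investors may never start such a network. A planner who ranks stations by their marginal contributions may miss it too.

Yu, Li and Tong (2015) modeled this market as a sequential game between an investor and consumers. For identical consumers, they showed that optimal markups are equal across stations. With equal building costs and large networks, they also showed that greedy siting is optimal and that a monopolist builds less than a planner. They noted that adoption may require a critical density of stations, and they listed consumer homogeneity among the limitations of the model.

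These last two features interact. With identical consumers a network is summarized by one number, and there is one critical mass to reach. When drivers use different parts of the map, each group has its own critical mass, and each station counts toward many of them. We ask how well a network can then be planned, and how much can be lost when investment is uncoordinated.

### 1.1 Summary of results

We allow arbitrary location preferences and any number of stations at a site. Prices are at least marginal cost. Consumers share a price sensitivity and the weight $\beta$ of charging utility in the vehicle choice. For $\beta\le1$ adoption is concave and stations are substitutes. We treat the critical-mass case $\beta>1$.

The main tool is a decomposition of any $k$-station network into *hubs*, which are groups of stations at a single site (Theorem 1). One weighting of hubs, with about $\ln k$ times the cost of the network, serves all consumers and all monotone adoption curves at once.

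If the budget buys at most $k$ stations, a greedy algorithm over hubs approximates maximum adoption within $(\kappa+o(1))\ln k$. When attractions are polynomially bounded in $k$, it achieves the same ratio for operational profit. It uses one common markup and competes against station-specific prices (Theorem 2).

Neither constant can be improved in polynomial time, unless NP has randomized quasi-polynomial algorithms (Theorem 3). The constant $\kappa$ tends to $0$ as $\beta\downarrow1$, equals $1/\pi$ at $\beta=2$, and tends to $1$ as $\beta\to\infty$.

We then consider free entry, again with polynomially bounded attractions. Once no hub can enter profitably, no project of $k$ stations earns more than $(\kappa+o(1))\ln k$ times its cost. If incumbents break even, market welfare is at least that of a planner who builds at most $k$ stations at $(\kappa_S+o(1))\ln k$ times the true cost, for an explicit constant $\kappa_S$. Both constants are attained on a ring road (Theorem 4).

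Finally, for fixed prices and arbitrary monotone adoption curves, including curves with dead zones, $(1+o(1))\ln(1/\varepsilon)\ln k$ times the budget buys a $1-\varepsilon$ fraction of optimal adoption (Theorem 5).

### 1.2 Related works and organization

Coordination failure is a classical subject in two-sided markets (Caillaud and Jullien, 2003) and in development economics (Murphy, Shleifer and Vishny, 1989). For EVs, Li et al. (2017) and Springel (2021) estimate indirect network effects, and Zhou and Li (2018) study critical mass. These works do not bound the failure uniformly over spatial demand patterns.

The closest algorithmic work is that of Le et al. (2024), on logit facility location with market expansion and one facility per site. They obtain a $1-1/e$ guarantee under a concavity condition. For nonconcave expansion they give a mixed-integer approximation with no polynomial running time bound. The guarantee of He, Cheng and Dong (2026) for cooperative coverage also needs concavity in total attraction. Both guarantees rest on submodularity (Nemhauser, Wolsey and Fisher, 1978). Barman, Fawzi and Fermé (2021), extending Feige (1998), determine exact approximation thresholds for concave coverage. We know of no earlier threshold for the S-shaped siting problem studied here.

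Several ingredients have precedents:

- Theorem 1 is a dual, integer-valued form of the truncation argument for sums of weak-$L^1$ functions (Stein and Weiss, 1969; Kalton, 1981). The same logarithm appears for harmonic means of $p$-values (Vovk and Wang, 2020).
- Greedy steps that buy several units at once are used by Alon, Gamzu and Tennenholtz (2012). Logarithmic guarantees for a single price are standard (Guruswami et al., 2005).
- The reduction uses random groups of constraints, as in Zuckerman (1996), and an induction modeled on fortification (Moshkovitz, 2014).

Sec. 2 describes the game. Sec. 3 treats the consumers, and Sec. 4 treats investment and welfare. Subsidies and dead zones are discussed in Sec. 5, and Sec. 6 concludes. The longer proofs are in the appendices.

## 2. A Sequential Game Model

### 2.1 Two-sided market structure

There are finitely many candidate sites $i$ and finitely many consumer types $t$. A station at site $i$ has building cost $F_i>0$ and marginal operating cost $c_i$. Type $t$ has mass $w_t$. Stations and prices are chosen first. Consumers then choose their vehicles and where to charge.

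### 2.2 The investor's decision model

A *network* $X$ is a finite list of stations $\nu$, each with a site and a price $\rho_\nu$. A station inherits the parameters of its site, and $F(X)=\sum_\nu F_\nu$.

Let $\alpha_2$ be the consumers' price sensitivity. We measure money in units of $1/\alpha_2$, so the markup of station $\nu$ is $r_\nu=\alpha_2(\rho_\nu-c_\nu)$. A *hub* is a nonempty network whose stations share one site and one markup.

### 2.3 The consumer's decision model

Type $t$ has mean utility $\alpha_1f_{\nu t}-\alpha_2\rho_\nu$ at station $\nu$, where $f_{\nu t}$ is her own rating of the site. She may also have a home charging option. Her expected maximum charging utility enters the vehicle choice with weight $\beta$, which is $\beta_1$ in Yu et al.

With extreme value shocks, Theorem 1 of Yu et al. (2015) gives the adoption probability $q^\beta/(q^\beta+C_t)$. Here $q$ is the sum of the exponentiated mean utilities, and $C_t>0$ collects vehicle prices and the gasoline alternative. An owner uses each charging option in proportion to its term in $q$.

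Divide all terms by $C_t^{1/\beta}$. Write the home term as $h_t$ and the term of station $\nu$ as $a_{\nu t}e^{-r_\nu}$. We call $a_{\nu t}$ the *attraction* of the station. Put
$$\varphi(q)=\frac{q^\beta}{1+q^\beta},\qquad \psi(q)=\frac{q^{\beta-1}}{1+q^\beta},\qquad z_t(X)=\sum_\nu a_{\nu t},\qquad v_t(X)=\sum_\nu a_{\nu t}e^{-r_\nu}.$$
EV adoption, operational profit, and the consumer surplus created by $X$ are
$$\eta(X)=\sum_tw_t\,\varphi(h_t+v_t),$$
$$\Pi(X)=\sum_tw_t\,\psi(h_t+v_t)\sum_\nu r_\nu e^{-r_\nu}a_{\nu t},$$
$$S(X)=\sum_tw_t\int_0^{v_t}\psi(h_t+s)\,ds.$$
Surplus is in money units, since $-\partial S/\partial r_\nu$ is the demand at station $\nu$. Social welfare is $W=S+\Pi-F$.

## 3. Consumer Decisions

### 3.1 Consumer Decision Model and Assumptions

- **A1.** The constants $\beta>1$ and $\alpha_2$ are common to all types. The nonnegative numbers $w_t,h_t,a_{it}$ are arbitrary. Each owner has unit charging demand.
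- **A2.** A site can hold any number of stations, and each is a separate alternative. Thus $s$ stations at site $i$ cost $sF_i$ and have total attraction $sa_{it}$.

The beta integral gives
$$I:=\int_0^\infty\psi(s)\frac{ds}s=\frac{\pi/\beta}{\sin(\pi/\beta)}.$$
The function $\psi$ is largest at $q^\beta=\beta-1$. Our two constants are
$$\kappa=\frac{\max\psi}{I}=(\beta-1)^{1-1/\beta}\frac{\sin(\pi/\beta)}\pi,\qquad \kappa_S=\frac eI\max_{z>0}\frac{\ln(1+z^\beta)}{\beta z}.$$

Throughout, $k$ is a large bound on the number of stations. Terms $o(1)$ vanish as $k\to\infty$, uniformly over the markets considered, with $\beta$ fixed. We set
$$\delta=(\ln\ln k)^{-2}\le\tfrac12,\qquad \Lambda=\ln k+4/\delta,\qquad \widehat G(z)=\int_\delta^{1/\delta}G(uz)\frac{du}{u^2}.$$

### 3.2 Consumer Decisions and EV Market Share

A consumer may reach her critical mass through many weakly attractive stations. The next theorem replaces these stations by a weighted family of hubs, each acting alone.

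**Theorem 1 (Hub decomposition).** *Assume A2. For every nonempty network $X$ of at most $k$ stations there is a finite measure $\mu$ on hubs at the sites of $X$ such that:*

1. *$\int F(H)\,d\mu\le\Lambda F(X)$.*
2. *Every hub in the support costs at most $2F(X)/\delta^2$, and $\mu\{H:F(H)>\delta F(X)\}\le2/\delta^2$.*
3. *For every type $t$ and every nondecreasing $G\ge0$,*
$$\int G(z_t(H))\,d\mu\ge(1-\delta)\,\widehat G(z_t(X)).$$

*Proof.* Put $b_\nu=F(X)/F_\nu$, so that $\sum_\nu1/b_\nu=1$. For each station $\nu$ and each $s\in[\delta,b_\nu/\delta^2]$, give weight $ds/s^2$ to the hub of $\lceil s\rceil$ stations at the site of $\nu$.

Since $\lceil s\rceil\le s+1$, station $\nu$ contributes cost at most
$$F_\nu\big(\ln(b_\nu/\delta^3)+1/\delta\big)\le F_\nu(\ln b_\nu+4/\delta).$$
The entropy bound $\sum_\nu b_\nu^{-1}\ln b_\nu\le\ln k$ gives part 1.

Each hub costs at most $F(X)/\delta^2+F_\nu\le2F(X)/\delta^2$. If $\lceil s\rceil>\delta b_\nu$, then $s\ge\max(\delta,\delta b_\nu-1)\ge\delta^2b_\nu/2$. Such $s$ have weight at most $2/(\delta^2b_\nu)$. Summing over $\nu$ gives part 2.

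For part 3, let $z=z_t(X)$ and write $a_{\nu t}=y_\nu z$ with $y_\nu\ge0$ and $\sum y_\nu=1$. The stations with $y_\nu<\delta/b_\nu$ have total share at most $\delta$. Every other station contributes at least
$$\int_\delta^{b_\nu/\delta^2}G(sy_\nu z)\frac{ds}{s^2}=y_\nu\int_{\delta y_\nu}^{b_\nu y_\nu/\delta^2}G(uz)\frac{du}{u^2}\ge y_\nu\widehat G(z).\qquad\blacksquare$$

The measure does not depend on the consumers. Their behavior enters only through the ratio $G/\widehat G$, which is where $\kappa$ arises.

**Lemma 1 (Adoption curve).** *For $G(z)=\varphi(h+z)$ we have $G(z)\le(\kappa+o(1))\widehat G(z)$, uniformly in $h,z\ge0$.*

*Proof.* See Appendix A. $\blacksquare$

## 4. Investor Decisions

### 4.1 Investor Decision Model and Assumptions

- **B1.** Markups are nonnegative and may differ across stations.
- **B2.** Attractions satisfy $a_{it}\le k^{c_0}$ for a fixed constant $c_0>0$.

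Assumptions A1, A2 and B1 are in force throughout this section. Assumption B2 limits the range of useful prices and is imposed only where stated.

### 4.2 Charging Price

The demand of a type-$t$ consumer for public charging is $g_t(v)=v\,\psi(h_t+v)$. At a common markup $p$, the profit is
$$\Pi(X)=\sum_tw_tG_{t,p}(z_t(X)),\qquad G_{t,p}(z)=p\,g_t(e^{-p}z).$$
With heterogeneous consumers, equal markups need not be optimal. A short list of common markups nevertheless controls every price vector.

Let $P=\{1,2,4,\dots,\bar p\}$, where $\bar p$ is the least power of two that is at least $\ln(2k^{c_0+1})$. Then $|P|=O(\ln\ln k)$.

**Lemma 2 (Charging price).** *Assume B2. There are nonnegative numbers $\xi_p,\xi'_p$ for $p\in P$, independent of the market, with $\sum\xi_p\le\kappa+o(1)$ and $\sum\xi'_p\le\kappa_S+o(1)$, such that every network $X$ of at most $k$ stations satisfies*
$$\Pi(X)\le\sum_p\xi_p\sum_tw_t\widehat G_{t,p}(z_t(X)),$$
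$$\Pi(X)+S(X)\le S(X^0)\le\sum_p\xi'_p\sum_tw_t\widehat G_{t,p}(z_t(X)).$$
*Here $X^0$ is $X$ with zero markups.*

*Proof.* See Appendix A. $\blacksquare$

### 4.3 Charging Station Locations

Let $B$ be the budget and let $k=\lfloor B/\min_iF_i\rfloor$.

Adding one station at a time can lose a polynomial factor. Take unit costs and no home charging. One site has attraction $1/k$ for a type of mass $1$. Each of $k$ other sites has attraction $1$ for its own type, of mass $4k^{-\beta}$. Choosing the largest marginal gain builds only at the latter sites and attains adoption $2k^{1-\beta}$, although $1/2$ is available. We therefore add hubs.

**Algorithm 1 (Greedy Hub Algorithm).** The input is an objective $V(Y)=\sum_tw_tG_t(z_t(Y))$.

1. Start with $Y=\emptyset$.
2. While $F(Y)\le(1-\delta)B$ and some hub costs at most $\delta B$, add the hub $H$ of cost at most $\delta B$ that maximizes $[V(Y\cup H)-V(Y)]/F(H)$.
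3. Return the best among $Y$ and the single-site networks with $\lfloor B/F_i\rfloor$ stations at site $i$.

For adoption, use zero markups and $G_t(z)=\varphi(h_t+z)$. For profit, run the algorithm with $G_{t,p}$ for each $p\in P$ and keep the best result. The number of operations and function evaluations is polynomial in $k$ and the numbers of sites and types.

**Theorem 2 (Approximation).** *Algorithm 1 respects the budget $B$. Its output $Y$ for adoption satisfies*
$$\max_{F(X)\le B}\eta(X)\le(\kappa+o(1))\ln k\cdot\eta(Y).$$
*Under B2, its output $Y$ for profit satisfies*
$$\max_{F(X)\le B}\Pi(X)\le(\kappa+o(1))\ln k\cdot\Pi(Y),$$
*where the maximum is over sites, numbers of stations and station-specific prices.*

*Proof.* See Appendix B. $\blacksquare$

The ratio is optimal, including its constant.

**Theorem 3 (Hardness).** *Fix $\beta>1$ and $0<\varepsilon<\kappa$, and let $V$ be $\eta$ or $\Pi$. Consider markets of size $k^{O(1)}$ with $F_i=1$, $h_t=0$ and $a_{it}\le1$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log N)^{O(1)}})$, no randomized algorithm running in time $k^{O(1)}$ distinguishes the following cases.*

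- ***Yes:*** *some network $X$ of $k$ stations has $V(X)\ge(\kappa-\varepsilon)\,k\ln k$.*
- ***No:*** *every network $X$ of at most $k\ln k$ stations has $V(X)\le F(X)$.*

*Proof.* See Appendix C. $\blacksquare$

Taking $B=k$ shows that, under this hypothesis, no constant below $\kappa$ is possible in Theorem 2.

Theorem 3 also explains why Theorem 2 concerns operational profit. The best net profit $\Pi-F$ is zero in the No case and exceeds $k$ in the Yes case. Net profit therefore cannot be approximated within any polynomial factor, under the same hypothesis.

### 4.4 Social welfare and free entry

Suppose a network $Y$ is in place. Let $\Pi(X\mid Y)$ be the operational profit of new stations $X$ when the prices in $Y$ stay fixed. Call $Y$ *entry-proof* if $\Pi(H\mid Y)\le F(H)$ for every hub $H$.

For example, let many investors simultaneously choose a hub or stay out. In any pure Nash equilibrium in which someone stays out, the network is entry-proof and $\Pi(Y)\ge F(Y)$. The empty network may be such an equilibrium, which is the chicken-and-egg outcome.

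**Theorem 4 (Coordination and social welfare).** *Assume B2. Let $Y$ be entry-proof, and let $X$ be any network of at most $k$ stations.*

1. *$\Pi(X\mid Y)\le(\kappa+o(1))\ln k\cdot F(X)$.*
2. *If $\Pi(Y)\ge F(Y)$, then $W(Y)\ge S(X)+\Pi(X)-(\kappa_S+o(1))\ln k\cdot F(X)$.*
3. *Neither constant can be reduced, even for $Y=\emptyset$.*

*Proof.* See Appendix D. $\blacksquare$

For $\beta\le1$ the function $\psi$ is nonincreasing, so $\Pi(X\mid Y)\le\sum_\nu\Pi(\{\nu\}\mid Y)\le F(X)$. Free entry then leaves no profitable project unbuilt. Coordination failure of this kind begins exactly when $\beta$ exceeds one.

## 5. Discussions

### 5.1 Effects of subsidy

Suppose the government leaves investors to pay a fraction $\sigma$ of building costs. Assume B2, fix $0<\varepsilon<\kappa$, and let $k$ be large.

If $\sigma\le1/((\kappa+\varepsilon)\ln k)$, Theorem 4 applies with costs $\sigma F_i$. Subsidized entry then cannot stop while some project of $k$ stations would cover its full cost.

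If $\sigma\ge1/((\kappa-\varepsilon)\ln k)$, rescale the masses in the ring road of Appendix D. This gives a market in which such a project exists but no subsidized hub is profitable. The rate that guarantees a start is thus determined to first order. It need not be the rate that maximizes welfare.

Scalable sites are essential to this conclusion. Take one type with no home charging and attraction $1/k$ at each of $k$ sites of unit cost. A lone station earns $O(k^{-\beta})$, while the full network earns $\Omega(1/k)$ per station. If each entrant may build only one station, the gap is $\Omega(k^{\beta-1})$.

### 5.2 Dead zones and other adoption curves

Under the uniform preferences of Yu et al. (2015), adoption is zero below a critical attraction. Theorem 1 still applies. Fix the price at each site, absorb it into the attractions, and let $\eta(X)=\sum_tw_tG_t(z_t(X))$.

**Theorem 5 (Arbitrary adoption curves).** *Assume A2. Let the $G_t\ge0$ be arbitrary nondecreasing functions, and let $\eta^*$ be the largest adoption within budget $B$. For fixed $\varepsilon\in(0,1)$, polynomially many operations and evaluations find a network with adoption at least $(1-\varepsilon)\eta^*$ and cost at most $(1+o(1))\ln(1/\varepsilon)\ln k\cdot B$.*

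*Proof.* Repeatedly add the hub of cost at most $2B/\delta^2$ with the largest gain per unit cost. Let $Y$ be the current network and $X$ a nonempty optimal one. Put $\widetilde G_t(z)=(G_t(z)-G_t(z_t(Y)))_+$.

Adding $H$ gains at least $\sum_tw_t\widetilde G_t(z_t(H))$. By Theorem 1(3), keeping only $u\ge1$, the $\mu$-integral of this gain is at least $(1-\delta)^2(\eta^*-\eta(Y))$. By parts 1 and 2, the chosen hub multiplies $(\eta^*-\eta(Y))_+$ by at most
$$\exp\!\big(-(1-\delta)^2F(H)/(\Lambda B)\big).$$
Stop when spending reaches $(1-\delta)^{-2}\Lambda B\ln(1/\varepsilon)$. The overshoot is at most $2B/\delta^2=o(B\ln k)$. $\blacksquare$

Under the hypothesis of Theorem 3, a budget multiple of order $\ln k$ is also necessary to guarantee any constant fraction of $\eta^*$ in polynomial time.

## 6. Conclusion

With heterogeneous logit consumers, $\beta>1$, scalable sites and polynomially bounded attractions, the quantity $\kappa\ln k$ answers two questions. It is the largest return that uncoordinated entry can leave unexploited. Under a standard complexity hypothesis, it is also the best ratio that an efficient planner can guarantee.

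These are worst-case, asymptotic statements, and their error terms decay slowly. The model omits congestion and heterogeneous price sensitivity. Whether $\beta>1$ in a given market is an empirical question. The approximation threshold under binding site capacities remains open.

## Appendix A. Proofs of Lemmas 1 and 2

We first record some elementary bounds. We have $0\le\psi\le1$. The elasticity $q\psi'/\psi=(\beta-1)(1-\varphi)-\varphi$ lies in $[-\varphi,\beta-1]$. Hence
$$\psi(\lambda q)\le\max(\lambda,1/\lambda)^\beta\,\psi(q)\qquad(\lambda>0).\tag{A.1}$$

The elasticity of $g(v)=v\psi(h+v)$ lies in $[1-g(v),\beta]$, and $g(v)\le\min(1,v)$. So $g$ is nondecreasing, $g(\lambda v)\le\lambda^\beta g(v)$ for $\lambda\ge1$, and its elasticity is at least $1/2$ for $v\le1/2$.

Next, $\psi'(q)\le(\beta-1)q^{\beta-2}/(1+q^\beta)$. Thus $\psi(x+y)-\psi(x)$ is at most $y^{\beta-1}$ if $\beta\le2$, and at most $(\beta-1)y$ if $\beta\ge2$. Together with $\psi\le1$, this gives
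$$\psi(x+y)\le\psi(x)+\beta y^\theta\qquad\big(x,y\ge0,\ 0<\theta\le\min(1,\beta-1)\big).\tag{A.2}$$

Finally, comparing the $j$th term below with the integral over $[j,j+1]$ and using (A.1) gives
$$\sum_{j\ge j_0}\frac{\psi(x/j)}j\le(1+1/j_0)^{\beta+1}I\qquad(x\ge0).\tag{A.3}$$

**Lemma 3.** *For every $\varepsilon>0$ there is $\delta_0\in(0,1)$ such that, for all $h\ge0$ and $v>0$,*
$$\psi(h+v)\le\Big(\frac{\psi(v)}I+\varepsilon\Big)\int_{\delta_0v}^{v/\delta_0}\psi(h+s)\frac{ds}s.$$

*Proof.* For $0<\theta<1$ put
$$R_\theta(v)=\psi(v)\Big/\int_{\theta v}^{v/\theta}\psi(s)\frac{ds}s.$$
The ratio $\psi(uv)/\psi(v)$ tends to $u^{\beta-1}$ as $v\to0$ and to $1/u$ as $v\to\infty$, locally uniformly in $u$. So $R_\theta$ extends continuously to $[0,\infty]$.

As $\theta\downarrow0$, $R_\theta$ decreases pointwise to the continuous function $\psi/I$. This includes both endpoints, where the limit is zero. By Dini's theorem we can fix $\theta$ with $(1+\theta)^{2\beta}R_\theta\le\psi/I+\varepsilon$ everywhere.

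If $h<\theta^2v$, then $s\le h+s\le(1+\theta)s$ for all $s\ge\theta v$. The claim follows from (A.1) for any $\delta_0\le\theta$.

If $h\ge\theta^2v$, then $\psi(h+s)\ge(1+\theta^{-2})^{-\beta}\psi(h+v)$ for all $s\le v$. The integral is then at least $(1+\theta^{-2})^{-\beta}\ln(1/\delta_0)\,\psi(h+v)$. This exceeds $\psi(h+v)/\varepsilon$ for small $\delta_0$. $\blacksquare$

*Proof of Lemma 1.* Fix $\varepsilon>0$ and let $k$ be large. We use $\varphi(\lambda q)\le\lambda^\beta\varphi(q)$ for $\lambda\ge1$.

If $h\ge\varepsilon z$, then
$$\widehat G(z)\ge(1/\delta-\delta)\varphi(h)\ge(1/\delta-\delta)(1+1/\varepsilon)^{-\beta}G(z)\ge G(z)/\kappa.$$
Otherwise, Lemma 3 with zero home term gives
$$G(z)\le(1+\varepsilon)^\beta z\psi(z)\le(1+\varepsilon)^\beta(\kappa+\varepsilon)\,\widehat\varphi(z)\le(1+\varepsilon)^\beta(\kappa+\varepsilon)\,\widehat G(z).$$
Since $\varepsilon$ is arbitrary, the lemma follows. $\blacksquare$

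*Proof of Lemma 2.* Fix a type with $z=z_t(X)>0$ and drop its index. Let
$$\bar r=\sum_\nu r_\nu a_\nu e^{-r_\nu}\big/v(X)$$
be the average markup that she pays. She yields profit $\bar r\,g(v(X))$. Jensen's inequality gives $z/v(X)\ge e^{\bar r}$; this is the equal-markup principle of Yu et al. for one type.

Since $g$ is nondecreasing, her profit is at most $\sup_{r\ge0}rg(e^{-r}z)$. It is also at most $\int_{v(X)}^zg(s)\,ds/s$. The latter bound gives $\Pi(X)+S(X)\le S(X^0)$. Her contribution to $S(X^0)$ is $\int_0^\infty g(e^{-r}z)\,dr$.

It remains to bound this supremum and this integral. Fix $\varepsilon>0$ and a power of two $p_0\ge1$ with $16e^{-p_0}\le\varepsilon$. Let $k$ be large.

*Markups $r\le2p_0$.* Put $v=e^{-r}z$. A change of variable gives
$$\widehat G_1(z)=\frac ze\int_{\delta z/e}^{z/(e\delta)}\psi(h+s)\frac{ds}s.$$
For large $k$ this interval contains $[\delta_0v,v/\delta_0]$. By Lemma 3,
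$$g(v)\le\frac{ev}z\Big(\frac{\psi(v)}I+\varepsilon\Big)\widehat G_1(z).$$
Since $re^{1-r}\le1$, we obtain $rg(v)\le(\kappa+\varepsilon)\widehat G_1(z)$. Also
$$\int_0^{2p_0}g(e^{-r}z)\,dr\le\widehat G_1(z)\,\frac ez\int_0^z\Big(\frac{\psi(v)}I+\varepsilon\Big)dv\le(\kappa_S+e\varepsilon)\widehat G_1(z).$$

*Markups $r\ge2p_0$.* Split this range into the intervals $[2p,4p]$, for $p\in P$ with $p_0\le p<\bar p$, and the interval $[2\bar p,\infty)$. On the last interval B2 gives $e^{-r}z\le1/2$, so
$$g(e^{-r}z)\le e^{-(r-2\bar p)/2}g(e^{-2\bar p}z).$$
Hence, on each interval, both the supremum and the integral are at most $4p\,g(e^{-2p}z)$, where $2p$ is the left endpoint.

Let $u_0=\max(\delta,e^{-p})$. Keeping only $u\ge u_0$ gives $\widehat G_p(z)\ge p\,g(e^{-2p}z)/(2u_0)$. Therefore
$$4p\,g(e^{-2p}z)\le8(\delta+e^{-p})\,\widehat G_p(z).$$
These coefficients sum to at most $8\delta|P|+16e^{-p_0}\le2\varepsilon$ for large $k$.

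None of the coefficients depends on the type. Sum over types and let $\varepsilon$ tend to zero slowly with $k$. $\blacksquare$

## Appendix B. Proof of Theorem 2

All curves used in Algorithm 1 are nonnegative and nondecreasing, and they satisfy $G_t(\lambda z)\le\lambda^\beta G_t(z)$ for $\lambda\ge1$. Each step keeps the cost at most $B$.

**Lemma 4.** *Let $A$ be the value returned by Algorithm 1 for such curves. Every nonempty $X$ with $F(X)\le B$ satisfies*
$$\sum_tw_t\widehat G_t(z_t(X))\le(1+o(1))A\ln k.$$

*Proof.* Call a hub *small* if it costs at most $\delta B$. If small hubs exist, Step 2 spends more than $(1-\delta)B$ and gains at most $A$. So at some iteration, with current network $Y'$, every small hub satisfies
$$V(Y'\cup H)-V(Y')\le\frac{A\,F(H)}{(1-\delta)B}.\tag{B.1}$$
If there are no small hubs, take $Y'=\emptyset$. In both cases $V(Y')\le A$.

Put $\widetilde G_t(z)=(G_t(z)-G_t(z_t(Y')))_+$ and $\Delta(H)=\sum_tw_t\widetilde G_t(z_t(H))$. Let $\mu$ be the measure of Theorem 1 for $X$. Part 3 of that theorem gives
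$$\int\Delta\,d\mu\ge(1-\delta)\Big(\sum_tw_t\widehat G_t(z_t(X))-A/\delta\Big).\tag{B.2}$$

By monotonicity, $\Delta(H)$ is at most the left side of (B.1). Small hubs therefore contribute at most $\Lambda A/(1-\delta)$ to the integral.

The other hubs have total weight at most $2/\delta^2$. Each has at most $2B/(\delta^2F_i)$ stations at a site with $F_i\le B$. The network considered for that site in Step 3 has at least $B/(2F_i)$ stations. Hence $\Delta(H)\le V(H)\le(4/\delta^2)^\beta A$. Altogether,
$$\int\Delta\,d\mu\le\Big(\frac\Lambda{1-\delta}+\frac2{\delta^2}\Big(\frac4{\delta^2}\Big)^\beta\Big)A.$$
Every fixed power of $1/\delta$ is $o(\ln k)$, so comparison with (B.2) proves the lemma. $\blacksquare$

For adoption, zero markups are optimal, and Theorem 2 follows from Lemmas 1 and 4.

For profit, let $A_p$ be the value of the run with markup $p$. Lemmas 2 and 4 give
$$\Pi(X)\le(1+o(1))\ln k\sum_p\xi_pA_p\le(\kappa+o(1))\ln k\cdot\max_pA_p.\qquad\blacksquare$$

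## Appendix C. Proof of Theorem 3

We use one external result (Håstad, 2001). For formulas with three distinct variables per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least $1/10$ of the clauses. Call the latter *far*.

The market will contain consumers who see $j$ groups of sites, for a range of $j$ of logarithmic width nearly $\ln k$. A satisfying assignment yields a dispersed network that brings consumers at every scale to critical mass. For a far formula, different groups hardly reinforce one another, and each station is limited by the convergent sum (A.3).

### C.1 The sites

Fix a small rational $\epsilon>0$. Given a formula with a large number $N$ of clauses, set
$$\ell=\lceil\ln3N\rceil,\quad\theta=1/\ell,\quad d=\ell^2,\quad k=2^{\ell^5},\quad\zeta=10^{-6},\quad D=\lceil2\zeta^{-1}\ln k\rceil.$$
Then $(6N)^d=k^{o(1)}$ and $d^2/D\to0$.

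Each clause has three *slots*. Let $m(x)\ge1/(3N)$ be the fraction of all slots that hold the variable $x$. Let $\Omega$ be the set of pairs consisting of a variable $x$ and a truth value, each pair having measure $m(x)$. The total measure of $\Omega$ is $2$.

Draw $k$ independent *groups*, each a list of $D$ independent uniformly random clauses. A site $i$ consists of a group $Q(i)$ and, separately for each entry of that group, an assignment to its three variables that satisfies it. There are $k7^D=k^{O(1)}$ sites, each of unit cost.

At site $i$, each of the $3D$ slots carries an element of $\Omega$. Let $\chi_i$ be the density, with respect to $m$, of the element carried by a uniformly random slot. For $\omega\in\Omega^d$ put $\chi_i^{\otimes d}(\omega)=\prod_l\chi_i(\omega_l)$. This is a probability density with respect to $m^d$. We have $\chi_i\le3N$ and $\chi_i^{\otimes d}\le(3N)^d$.

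**Lemma 5.** *If the formula is far, the following holds with probability $1-o(1)$. Let $y\ge0$ be any weights on the sites, with total $b$ and with total at most $k^{-\epsilon}$ in each group. Then $Z=\sum_iy_i\chi_i^{\otimes d}$ satisfies*
$$\int Z^{1+\theta}\,dm^d\le e^{-\ell/100}\,(b^{1+\theta}+b).$$

*Proof.* **Step 1: dispersed weights sample the clauses almost uniformly.** Consider the functions $u$ on clauses with mean at most $1$ and with values in $\{1,\dots,N^2+1\}/(N+1)$. Call a group *bad* for $u$ if the product of $u$ over its entries is at least $k^2$.

By Markov's inequality, a group is bad with probability at most $k^{-2}$. The probability that some $u$ has at least $N$ bad groups is therefore at most $(N^2+1)^Nk^Nk^{-2N}=o(1)$. Assume this does not happen.

Let $y'$ be a probability vector on the sites that gives each group at most $N^{-2}$. Draw a site from $y'$ and then a uniformly random entry of its group. Let $p$ be the density of this clause with respect to the uniform distribution.

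The function $u=(\lfloor Np\rfloor+1)/(N+1)$ belongs to the family above, and $Np/(N+1)\le u\le N$. The bad groups have total weight at most $1/N$. So the relative entropy of the random clause satisfies
$$\mathbb E\ln p\le\frac1N+\mathbb E\ln u\le\frac1N+\frac{2\ln k}D+\frac{\ln N}N\le2\zeta.$$
By Pinsker's inequality, the clause is within total variation distance $\sqrt\zeta$ of uniform.

**Step 2: a loss in one coordinate.** Put $\chi=\sum_iy'_i\chi_i$, $\varrho(x)=\chi(x,0)+\chi(x,1)$, and $\bar\varrho=\max(\varrho,1)\le3N$. The function $\varrho$ is the density of the variable in a random slot of the random clause.

Data processing gives $\int\varrho\ln\varrho\,dm\le2\zeta$ and $\int(1-\varrho)_+\,dm\le\sqrt\zeta$, where these integrals are over variables. Since $-\varrho\ln\varrho\le1-\varrho$,
$$\int\varrho\ln\bar\varrho\,dm\le2\zeta+\sqrt\zeta.$$

Assign to each variable a value at which $\chi$ is largest. This assignment falsifies the random clause with probability at least $1/10-\sqrt\zeta$. When it does, it disagrees with the site in at least one of the three slots. Hence
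$$\int\min\big(\chi(x,0),\chi(x,1)\big)\,dm\ge(1/10-\sqrt\zeta)/3=0.033.$$

At the assigned value, $\chi^\theta\le\bar\varrho^\theta$. At the other value, $\chi^\theta\le2^{-\theta}\bar\varrho^\theta\le\bar\varrho^\theta-\theta/2$. Moreover $\bar\varrho^\theta\le1+2\theta\ln\bar\varrho$, because $0\le\theta\ln\bar\varrho\le1$. Therefore
$$\int_\Omega\chi^{1+\theta}dm\le1+2\theta(2\zeta+\sqrt\zeta)-0.0165\,\theta\le1-\theta/100.\tag{C.1}$$

**Step 3: induction over coordinates.** Put
$$Z_l=\sum_iy_i\prod_{l'\le l}\chi_i(\omega_{l'}),\qquad M_l=\int Z_l^{1+\theta}dm^l,\qquad\tau=N^2(3N)^dk^{-\epsilon}.$$
Then $\int Z_l\,dm^l=b$ and $M_0=b^{1+\theta}$.

Fix $\omega_1,\dots,\omega_{l-1}$. The weights $y_i\prod_{l'<l}\chi_i(\omega_{l'})$ have total $Z_{l-1}$ and give each group at most $\tau/N^2$. If $Z_{l-1}\ge\tau$, normalize them and apply (C.1). The integral of $Z_l^{1+\theta}$ over $\omega_l$ is then at most $(1-\theta/100)Z_{l-1}^{1+\theta}$. Otherwise $Z_l\le3N\tau$, and that integral is at most $(3N\tau)^\theta Z_{l-1}$. Thus
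$$M_l\le(1-\theta/100)M_{l-1}+(3N\tau)^\theta b.$$
We have $\theta d=\ell$, and $d(3N\tau)^\theta\le d\,k^{-\epsilon\theta/2}\le e^{-\ell/100}$ for large $N$. Iterating proves the lemma. $\blacksquare$

### C.2 The consumers

Put $\gamma=1$ if $V=\eta$, and $\gamma=1/e$ if $V=\Pi$. Choose a rational $\lambda>0$ with $\psi(\gamma\lambda)\ge(1-\epsilon)\max\psi$. Let $J$ be the set of integers in $[k^{2\epsilon},k^{1-2\epsilon}]$, and put
$$L=\sum_{j\in J}1/j=(1-4\epsilon+o(1))\ln k.$$

Index the groups by the field with $k$ elements. For each $j\in J$, fix a subset $E_j$ of the field with $j$ elements. For field elements $u,u'$ let $T=\{Q:uQ+u'\in E_j\}$. When $(u,u')$ is uniform, the events $Q\in T$ have probability $j/k$ and are pairwise independent.

There is one type for each $t=(\omega,j,u,u')$ with $\omega\in\Omega^d$. Its parameters are
$$w_t=\frac{m^d(\omega)}{jk^2},\qquad h_t=0,\qquad a_{it}=\frac\lambda j\,\chi_i^{\otimes d}(\omega)\,\mathbf 1[Q(i)\in T].$$
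For large $N$ we have $a_{it}\le1$. The market is constructed in time $k^{O(1)}=2^{O(\log^5N)}$.

### C.3 Satisfiable formulas

Fix a satisfying assignment. In each group, build one station at the site given by this assignment. Use markup $0$ if $V=\eta$ and markup $1$ if $V=\Pi$. In both cases $V=\sum_tw_t\varphi(\gamma z_t)$.

Consider the types for which all coordinates of $\omega$ agree with the assignment. Their total mass is $L$. Fix such an $\omega$ and fix $j\in J$.

Over the random groups, the values $\chi_\nu^{\otimes d}(\omega)$ at the $k$ stations are independent. Each has mean at least $1-d^2/D$. Indeed, $d$ independent slots lie in distinct entries with at least this probability, and in that event they carry $\omega$ with probability $m^d(\omega)$.

Now let $(u,u')$ be random as well. The terms of
$$\frac{z_t}\lambda=\frac1j\sum_\nu\chi_\nu^{\otimes d}(\omega)\,\mathbf 1[Q(\nu)\in T]$$
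are pairwise independent. So $z_t/\lambda$ has mean at least $1-o(1)$ and variance at most $(3N)^{2d}/j=o(1)$, uniformly in $\omega$ and $j$.

By Chebyshev's inequality, the sum of $w_t(\varphi(\gamma\lambda)-\varphi(\gamma z_t))_+$ over these types has expectation $o(L)$. By Markov's inequality, with probability $1-o(1)$,
$$V\ge(1-o(1))\,L\,\gamma\lambda\,\psi(\gamma\lambda).\tag{C.2}$$

### C.4 Far formulas

Assume the conclusion of Lemma 5. Let $X$ have $bk$ stations, where $0<b\le\ln k$, and arbitrary nonnegative markups.

Call a group *heavy* if it holds more than $k^{1-\epsilon}$ stations. There are at most $bk^\epsilon$ heavy groups. The types whose set $T$ contains a given group have mass
$$2^d\sum_{j\in J}\frac1j\cdot\frac jk\le2^dk^{-2\epsilon}.$$
So the types that see a heavy group have mass at most $b\,2^dk^{-\epsilon}$.

A unit of mass contributes at most $1$ to $\eta$. By the Jensen step in the proof of Lemma 2, it contributes at most $\sup_r r\min(1,e^{-r}z_t)=O(\ln k)$ to $\Pi$. The types that see a heavy group therefore contribute $o(b)$ to $V(X)$.

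Delete the stations in heavy groups and call the remaining network $X'$. All other types are unaffected, and all contributions are nonnegative. Hence $V(X)\le V(X')+o(b)$. Lemma 5 applies to
$$Z=\frac1k\sum_{\nu\in X'}\chi_\nu^{\otimes d},$$
whose integral is at most $b$. Since $e^{-r}\le1$ and $re^{-r}\le1/e$,
$$V(X')\le\gamma\sum_tw_t\sum_{\nu\in X'}a_{\nu t}\,\psi(v_t(X')).\tag{C.3}$$

Fix $\omega$, $j$ and $\nu$, and condition the random pair $(u,u')$ on $Q(\nu)\in T$. The stations in the group of $\nu$ contribute $x_{\nu,\omega}/j$ to $v_t$, where $x_{\nu,\omega}\ge0$ does not depend on $j$. By pairwise independence, the other groups contribute at most $\lambda Z(\omega)$ in conditional expectation.

For large $N$ we have $\theta\le\min(1,\beta-1)$. So (A.2) and Jensen's inequality give
$$\mathbb E_{u,u'}\big[a_{\nu t}\psi(v_t)\big]\le\frac\lambda k\,\chi_\nu^{\otimes d}(\omega)\Big(\psi(x_{\nu,\omega}/j)+\beta\,(\lambda Z(\omega))^\theta\Big).$$
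Insert this in (C.3) and sum over $j$ using (A.3):
$$V(X')\le\gamma\lambda\Big((1+o(1))\,I\,b+\beta\lambda^\theta L\int Z^{1+\theta}dm^d\Big).$$
Both $L$ and $b$ are at most $\ell^5$, so Lemma 5 makes the second term $o(b)$. Uniformly in $X$,
$$V(X)\le(1+o(1))\,\gamma\lambda I\,\frac{F(X)}k.\tag{C.4}$$

### C.5 The gap

Multiply all masses by a rational number between $(1-2\epsilon)k/(\gamma\lambda I)$ and $(1-\epsilon)k/(\gamma\lambda I)$. For a far formula, (C.4) gives the No case. For a satisfiable formula, (C.2) gives a network of $k$ stations with
$$V\ge(1-2\epsilon)(1-\epsilon)(1-4\epsilon-o(1))\,\kappa\,k\ln k.$$
This is the Yes case once $\epsilon$ is small enough in terms of $\varepsilon$.

The reduction takes quasi-polynomial time and fails with probability $o(1)$. A distinguishing algorithm would therefore place NP in $\mathrm{BPTIME}(2^{(\log N)^{O(1)}})$. $\blacksquare$

## Appendix D. Proof of Theorem 4

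Replace $h_t$ by $h_t+v_t(Y)$. In the modified market, the profit of $X$ is $\Pi(X\mid Y)$ and its surplus is $S(X\cup Y)-S(Y)$.

Since $Y$ is entry-proof, $\sum_tw_tG_{t,p}(z_t(H))\le F(H)$ for every hub $H$ and every $p\in P$. Integrating against the measure of Theorem 1 gives
$$\sum_tw_t\widehat G_{t,p}(z_t(X))\le\frac{\Lambda F(X)}{1-\delta}.$$
Lemma 2, applied in the modified market, now gives part 1. It also gives
$$S(X^0\cup Y)-S(Y)\le(\kappa_S+o(1))\ln k\cdot F(X).$$
In the original market, $S(X^0\cup Y)\ge S(X^0)\ge S(X)+\Pi(X)$. If $\Pi(Y)\ge F(Y)$, then $W(Y)\ge S(Y)$. This proves part 2.

For part 3, place $k$ sites of unit cost on a ring road. Fix $\lambda>0$ and put
$$j_0=\lceil\ln k\rceil,\qquad w=\frac e{\lambda I(1+1/j_0)^{\beta+1}}.$$
For each length $j\in\{j_0,\dots,k\}$ and each starting site, create a type who drives along that arc of $j$ sites. The type has mass $w/j$ and no home charging. Its attraction is $\lambda/j$ on the arc and zero elsewhere.

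Each site lies on $j$ arcs of length $j$. By (A.3), a hub of $s$ stations with markup $r$ earns
$$\sum_jw\,r\,\varphi(s\lambda e^{-r}/j)=ws\lambda\,re^{-r}\sum_j\frac{\psi(s\lambda e^{-r}/j)}j\le s.$$
So the empty network is entry-proof, and $W(\emptyset)=0$.

Now build one station at every site, at total cost $k$. Every type has $z_t=\lambda$, and the total mass is $(1-o(1))\,wk\ln k$. At markup $1$,
$$\Pi=(1-o(1))\,\frac{\psi(\lambda/e)}I\,k\ln k.$$
At markup $0$,
$$S=(1-o(1))\,\frac eI\,\frac{\ln(1+\lambda^\beta)}{\beta\lambda}\,k\ln k.$$
Maximizing each expression over $\lambda$ yields $\kappa$ and $\kappa_S$ respectively. $\blacksquare$

## References

Alon, N., Gamzu, I., Tennenholtz, M., 2012. Optimizing budget allocation among channels and influencers. Proc. WWW.

Barman, S., Fawzi, O., Fermé, P., 2021. Tight approximation guarantees for concave coverage problems. Proc. STACS. arXiv:2010.00970.

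Caillaud, B., Jullien, B., 2003. Chicken & egg: competition among intermediation service providers. RAND Journal of Economics 34.

Feige, U., 1998. A threshold of ln n for approximating set cover. Journal of the ACM 45.

Guruswami, V., Hartline, J., Karlin, A., Kempe, D., Kenyon, C., McSherry, F., 2005. On profit-maximizing envy-free pricing. Proc. SODA.

Håstad, J., 2001. Some optimal inapproximability results. Journal of the ACM 48.

He, Z., Cheng, T.C.E., Dong, J., 2026. When is heterogeneous distance-decay facility location tractable? A structural classification, exact methods, and a real-world study. arXiv:2607.16764.

Kalton, N.J., 1981. Convexity, type and the three space problem. Studia Mathematica 69.

Le, C., Mai, T., Duong, N.H., Ha, M.H., 2024. Competitive facility location with market expansion and customer-centric objective. arXiv:2412.17021.

Li, S., Tong, L., Xing, J., Zhou, Y., 2017. The market for electric vehicles: indirect network effects and policy design. Journal of the Association of Environmental and Resource Economists 4.

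Moshkovitz, D., 2014. Parallel repetition from fortification. Proc. FOCS.

Murphy, K., Shleifer, A., Vishny, R., 1989. Industrialization and the big push. Journal of Political Economy 97.

Nemhauser, G., Wolsey, L., Fisher, M., 1978. An analysis of approximations for maximizing submodular set functions I. Mathematical Programming 14.

Springel, K., 2021. Network externality and subsidy structure in two-sided markets: evidence from electric vehicle incentives. American Economic Journal: Economic Policy 13.

Stein, E.M., Weiss, N.J., 1969. On the convergence of Poisson integrals. Transactions of the American Mathematical Society 140.

Vovk, V., Wang, R., 2020. Combining p-values via averaging. Biometrika 107.

Yu, Z., Li, S., Tong, L., 2015. Market dynamics and indirect network effects in electric vehicle diffusion. arXiv:1502.03840.

Zhou, Y., Li, S., 2018. Technology adoption and critical mass: the case of the U.S. electric vehicle market. Journal of Industrial Economics 66.

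Zuckerman, D., 1996. On unapproximable versions of NP-complete problems. SIAM Journal on Computing 25.
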